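\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bad}{\mathcal{D}}
\newcommand{\spar}{\rho_T}
\newcommand{\eps}{\epsilon}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Sift}{\mathsf{Sift}}

\begin{document}

\title{Community-Based Group Testing\\ Without Retesting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sparsity-constrained community-based group testing when every sample can be used only once. A population of size $n$ is divided into $F$ families of $M$ members, and $k$ families contain $k_m$ infected members each. A test pools at most $\spar$ individuals, and nobody may enter two tests. Without families, this last restriction forces $\Omega(n)$ tests. For large, heavily infected families and polynomially sparse $k$, we prove that the optimal number of adaptive tests for exact recovery with error probability $\eps$ has order
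\[
kM+\frac{F\log(n)}{\spar}+\min\Big\{\sqrt{k^3/\eps},\ \sqrt{Fk\Lambda}\Big\},
\]
where $\Lambda$ is an explicit factor between $1$ and $O(\log(n))$. The first two terms form the bound of Jain, Cardone and Mohajer, whose scheme reuses samples. Thus, for small pools, their bound can be attained with no retesting. We also determine the optimal order for one stage, and show that $\Theta(\log(n))$ stages can be necessary to come within a subpolynomial factor of the adaptive optimum.
\end{abstract}

\section{Introduction}
Group testing (GT) goes back to Dorfman~\cite{dorfman}, who proposed pooling samples in order to find a few infected individuals with few tests; see~\cite{survey} for a survey. Its savings depend on dividing samples. Adaptive schemes retest the members of positive pools, and non-adaptive schemes place each individual in several pools. Two practical limits were formalized in~\cite{gandikota}: a bound on the size of a pool, and a bound $\gamma$ on the number of tests per individual. At $\gamma=1$, which models a specimen that is consumed by its first test, pooling saves at most a constant factor~\cite{tan,gebhard}.

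In the community model of~\cite{nikolopoulos}, infections are concentrated in a few families. Jain, Cardone and Mohajer~\cite{jcm} added the pool-size limit to this model. Their scheme lets each family enter many tests through randomly drawn representatives, and then tests all the members of the infected families. It shows that a family can be spread over many tests by sending different people to them. This leads us to ask: \emph{can every infected individual be identified, with few tests, if nobody is tested twice?}

The difficulty is that the representatives must be diagnosed too. If a representative shares a pool with someone who is infected, the outcome says nothing about that representative, and the sample is gone. One such loss per family can be repaired from the number of infected members, which is known in the model of~\cite{jcm}. Two losses, one healthy and one infected, cannot.

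In this paper, we answer the question with matching upper and lower bounds. Theorem~\ref{thm:adaptive} gives the optimal order of the number of adaptive tests, for every pool size and for error probabilities from a small constant down to $n^{-\lambda}$. For $k=F^{\theta}$ infected families and a fixed error probability, the term caused by the single-use restriction changes form twice, at $\theta=1/2$ and at $\theta=3/5$. Theorem~\ref{thm:stages} shows that $o(\log(n))$ stages gain only a subpolynomial factor over two stages, although $O(\log(n))$ stages can gain a polynomial factor. Theorem~\ref{thm:one} gives the optimal order for one stage. The lower bounds hold for all test designs and decoders.

\begin{table}
\caption{Main symbols.}
\label{tab:symbols}
\centering
\begin{tabular}{|c||c|}
\hline
\textbf{Symbol} & \textbf{Meaning}\\ \hline\hline
$F$, $M$, $n$ & Number of families, family size, $n=FM$\\
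$\bad$, $k$ & Infected families and their number\\
$k_m$ & Infected members per infected family\\
$\spar$ & Largest permitted pool size\\
$\eps$ & Permitted error probability\\
$T^*_R$ & Optimal number of tests with $R$ stages\\
$T^*$ & Optimal number of adaptive tests\\ \hline
\end{tabular}
\end{table}

\noindent\textbf{Notation.} We write $[a]=\{1,\dots,a\}$, and logarithms are natural. The letters $c$ and $C$ stand for positive constants that may change between occurrences. All constants depend only on $\eta,\delta,\lambda$ in~\eqref{eq:regime}, and $n$ is always sufficiently large.

\section{System Model}\label{sec:model}
We use the symmetric model of~\cite{nikolopoulos,jcm}, writing $k$ for their $k_f$; see Table~\ref{tab:symbols}. Member $i\in[M]$ of family $f\in[F]$ is denoted by $(f,i)$, and $i$ is its \emph{index}. The set $\bad$ of infected families is a uniform $k$-subset of $[F]$. Independently in each of them, a uniform set of $k_m$ members is infected. Everyone else is healthy. The list of all $n$ statuses is the \emph{configuration}.

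A test examines a pool of at most $\spar\in\mathbb{N}\cup\{\infty\}$ individuals, and is positive exactly when the pool contains an infected one. A scheme is \emph{single-use} if its pools are pairwise disjoint in every run. The pools of a stage may depend on the outcomes of earlier stages. Let $T^*_R$ be the least $T$ for which some randomized single-use scheme, with at most $R$ stages and $T$ tests in every run, recovers the whole configuration with probability at least $1-\eps$. Let $T^*=\min_R T^*_R$.

For fixed $\eta\in(0,1/2]$, $\delta\in(0,1)$ and $\lambda>0$, we assume that
\begin{equation}\label{eq:regime}
\begin{aligned}
&\eta\le k_m/M\le 1-\eta, && M=\omega(\log(n)),\\
&n^{\delta}\le k\le n^{-\delta}F, && n^{-\lambda}\le\eps\le\eps_0,
\end{aligned}
\end{equation}
where $\eps_0>0$ is a sufficiently small constant. This is the regime emphasized in~\cite[Section V]{jcm}, with the additional requirements that $k$ and $F/k$ grow polynomially and that $k_m/M$ stays away from $1$. We make no claim outside~\eqref{eq:regime}.

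Put $\beta=\eta/2$. We often use the following fact. Given the statuses of at most $\beta M$ members of an infected family, any other member is infected with probability in $[\beta,1-\beta]$. By~\eqref{eq:regime}, this applies whenever $O(\log(n))$ members have been exposed.

\section{Preliminaries and Related Results}
This section recalls the results that serve as our benchmarks, and the earlier ideas on which we build.

\subsection{GT With Finitely Divisible Items}
Suppose that $K=o(n)$ of $n$ items are defective, with no community structure, and that each item enters at most $\gamma$ tests. For constant $\gamma$, the optimal number of adaptive tests has order $K(n/K)^{1/\gamma}$~\cite{tan,gebhard}, which is $n$ when $\gamma=1$. The converse counts outcome sequences with at most $\gamma K$ positive entries. Applied directly to our model, this count gives only $\Omega(kM)$. Proposition~\ref{prop:list} adapts it to lists of families.

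\subsection{Community-Based GT With Reused Samples}
The first stage in~\cite{jcm} uses $O(\max\{\frac{FM}{\spar k_m},k\}\log(n))$ tests and errs with probability at most $n^{-\lambda}$. The second stage uses $kM$ individual tests. Under~\eqref{eq:regime}, the total bound has order
\begin{equation}\label{eq:T0}
T_0:=kM+\frac{F\log(n)}{\spar}.
\end{equation}
That scheme is not single-use: a member can be drawn as a representative repeatedly, and the representatives of infected families are tested again in the second stage. Representatives and the counting bound $\Omega(kM)$ already appear in~\cite{nikolopoulos}.

\subsection{GT With Disjoint Pools}\label{sec:disjoint}
The non-adaptive design of~\cite[Section 4.3]{nikolopoulos} contains a block matrix that uses each member once, but it identifies the infected families through additional tests on the same samples. One of our one-stage designs is a variant of this block matrix. Disjoint pools are also studied in~\cite{finster}, where the aim is to clear healthy individuals and exact recovery is not required.

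An immediate single-use benchmark is to test $O(\log(n))$ members of every family individually, and then the remaining members of the families found to be infected. This takes $O(kM+F\log(n))$ tests.

\section{The Proposed GT Schemes}\label{sec:schemes}
We first describe the common components of our schemes, and then state their performance. Define
\begin{align}
\Gamma&=\sqrt{\frac{k^3}{\eps}}, &
\Lambda&=\log\Big(\ee+\frac{k^{5/2}}{\eps F^{3/2}}\Big),\label{eq:GL}\\
d&=\Big\lceil\frac{2(\lambda+2)}{\delta}\Big\rceil, &
J&=\Big\lceil\frac{8(\lambda+2)\log(n)}{\beta}\Big\rceil.\label{eq:dJ}
\end{align}
Note that $1\le\Lambda=O(\log(n))$ and $2\le d\le\beta J/2$. Chernoff's bound gives
\begin{equation}\label{eq:chernoff}
\PP\big[\mathrm{Bin}(J,\beta)<\beta J/2\big]\le\ee^{-\beta J/8}\le n^{-\lambda-2}.
\end{equation}
Every scheme stops with an error if it is about to exceed its test budget.

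\subsection{Building Blocks}
\noindent\textbf{Random splits:} In a \emph{split} of $U\subseteq[F]$ with $q$ labels, each family in $U$ supplies its unused member of lowest index and receives an independent uniform label in $[q]$. Each label class is cut into as few pools as possible of size at most $\min\{\spar,\lceil F/q\rceil\}$, and these pools are tested. The number of tests is at most
\begin{equation}\label{eq:split}
\min\{F,\ 2q+F/\spar\}.
\end{equation}
No pool contains two members of one family.\hfill$\square$

\noindent\textbf{Sifting:} The procedure $\Sift(U,Q,d')$ runs for $J$ rounds. In round $j$, it splits the remaining families of $U$ with $q_j=\lceil Q/j^2\rceil$ labels. Once a family has been in $d'$ positive pools, it is \emph{flagged} and takes no part in later rounds. By~\eqref{eq:split}, the procedure uses $O(Q+T_0)$ tests. Flagging is a sequential form of the threshold rule in~\cite{jcm}.\hfill$\square$

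\noindent\textbf{Opening:} To \emph{open} a family is to declare it infected and to test its unused members individually.\hfill$\square$

\noindent\textbf{The erasure decoder:} Members of unopened families are declared healthy. A member of an opened family is declared healthy if its pool is negative. It is declared infected if its pool is positive and contains no other member of an opened family, as in the definite defectives rule~\cite{abj}. Otherwise it is \emph{erased}. A single erasure in a family is filled in so that the family has $k_m$ infected members. The output is therefore correct if the opened families are exactly $\bad$ and none has two erasures.\hfill$\square$

\subsection{Adaptive Schemes}
\noindent\textbf{Scheme A:} Run $\Sift([F],Q,d)$ with $Q=C_1\Gamma$, and open the flagged families.\hfill$\square$

\noindent\textbf{Scheme B:} Let $L=\lceil C_2\Lambda\rceil$ and $Q=\sqrt{FkL}$.
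\begin{enumerate}
\item Run $\Sift([F],Q,1)$. The families flagged by the same positive pool form a \emph{group}.
\item Process the groups in parallel. A \emph{sweep} individually tests the next member of every family in the group. Sweep until some result is positive, and then perform $L$ more sweeps. Stop with an error if the first $J$ sweeps of a group are all negative.
\item Let $U$ consist of the flagged families with no positive individual test. Run $\Sift(U,Q,d)$.
\item Open the families with a positive individual test and those flagged in Step~3.\hfill$\square$
\end{enumerate}
Here $C_1$ and $C_2$ are large constants. Scheme~A makes double erasures unlikely by using many pools. Scheme~B accepts an erasure in Step~1. It then avoids pooling until so few undetected infected families remain that no two are likely to share a pool.

\begin{theorem}\label{thm:adaptive}
Under~\eqref{eq:regime}, and for every $\spar$,
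\begin{equation}
T^*=\Theta\Big(T_0+\min\big\{\Gamma,\sqrt{Fk\Lambda}\big\}\Big).
\end{equation}
The better of Schemes A and B attains this order in $O(\log(n))$ stages.
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof}.
\end{proof}

\begin{rem}
Schemes A and B use the exact value of $k_m$ only to fill in erasures. With $Q=Ck^2/\eps$, Proposition~\ref{prop:sift} shows that, with probability at least $1-\eps$, Scheme~A opens exactly $\bad$ and has no erasures. Hence $O(T_0+k^2/\eps)$ tests suffice if only $\eta$ is known in place of $k_m$.
\end{rem}

\subsection{Schemes With Few Stages}\label{sec:few}
\noindent\textbf{Two stages:} Perform $J$ splits of $[F]$ in parallel, each with $q=\lceil2J\Gamma\rceil$ labels. Then open the families that were in at least $d$ positive pools.\hfill$\square$

\begin{theorem}\label{thm:stages}
Under~\eqref{eq:regime}, for every $\spar$ and every $R\ge2$,
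\begin{align}
T^*_R&\le C\big(T_0+\min\{\Gamma,F\}\log^2(n)\big),\\
T^*_R&\ge c\big(T_0+\ee^{-CR}\min\{\Gamma,F\}\big).
\end{align}
\end{theorem}

\noindent\textbf{One stage:} Perform $M$ splits of $[F]$ in parallel, each with $q$ labels. Arrange them in $G$ batches of at most $\lceil M/G\rceil$ splits, and draw the labels only once per batch. Open the families with at least $k_m$ members in positive pools, which requires no further test. Use whichever of the following choices has the smaller $q$:
\begin{equation}\label{eq:Gq}
\begin{aligned}
G&=\lceil d/\beta\rceil, & q&=\lceil Gk^2/\eps\rceil;\\
G&=M, & q&=\lceil2M\Gamma\rceil.
\end{aligned}
\end{equation}
The first choice avoids erasures, and the second allows one per family.\hfill$\square$

\begin{theorem}\label{thm:one}
Under~\eqref{eq:regime}, and for every $\spar$,
\begin{equation}
T^*_1=\Theta\Big(\frac{n}{\spar}+\min\Big\{n,\ \frac{Mk^2}{\eps},\ M^2\Gamma\Big\}\Big).
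\end{equation}
\end{theorem}
\begin{proof}[Proof of Theorems~\ref{thm:stages} and~\ref{thm:one}]
See Appendix~\ref{app:few}.
\end{proof}

\section{Analysis and Comparison}
We now specialize the theorems and compare them with the benchmarks. Substitution in~\eqref{eq:T0} and~\eqref{eq:GL} gives the following.

\begin{corollary}\label{cor}
Fix $\theta\in(0,1)$ and $\eps\le\eps_0$. Under~\eqref{eq:regime}, let $k=\Theta(F^\theta)$, $M=F^{o(1)}$ and $\spar\ge F/k$. Then
\[
T^*=\begin{cases}
\Theta(k^{3/2}) & \text{if } \theta\le1/2,\\
\Theta(\sqrt{Fk}) & \text{if } 1/2<\theta\le3/5,\\
\Theta(\sqrt{Fk\log(F)}) & \text{if } \theta>3/5,
\end{cases}
\]
whereas $T^*_R=F^{\min\{3\theta/2,1\}+o(1)}$ for $1\le R=o(\log(n))$.
\end{corollary}

\noindent\textbf{$\bullet$ Single-use benchmarks.} Ignoring the families costs $\Theta(n)$ tests, and the benchmark of Section~\ref{sec:disjoint} costs at least $F$. In Corollary~\ref{cor}, $T^*$ is polynomially smaller than $F$ for every $\theta$.

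\noindent\textbf{$\bullet$ Schemes that reuse samples.} If $\spar=O(\sqrt{F\log(n)/k})$, then $\sqrt{Fk\Lambda}=O(T_0)$ and hence $T^*=\Theta(T_0)$. In this range, which includes all constant pool sizes, the test bound and the error probability $n^{-\lambda}$ of~\cite{jcm} are attained without retesting, using $O(\log(n))$ stages. For larger pools, $T^*/T_0$ can be polynomial in $n$.

This gap disappears as soon as two uses are allowed. Perform $J$ parallel splits with $q=\lceil Ck\rceil$, and individually test all members of the families that were in at least $\beta J/2$ positive pools. By~\eqref{eq:chernoff}, a given infected family is missed with probability at most $n^{-\lambda-2}$. For large $C$, a given healthy family is selected with probability at most $2^J(k/q)^{\beta J/2}\le n^{-\lambda-2}$. The cost is $O(T_0)$.

\noindent\textbf{$\bullet$ Number of stages.} Take $\theta>1/2$ in Corollary~\ref{cor}. By Theorems~\ref{thm:adaptive} and~\ref{thm:stages}, $\Theta(\log(n))$ stages are necessary and sufficient to come within a factor $n^{o(1)}$ of $T^*$. For example, at $\theta=2/3$ the adaptive optimum is $F^{5/6+o(1)}$, while any fixed number of stages requires $\Omega(F)$ tests.

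\section{Proof of Theorem~\ref{thm:adaptive}}\label{sec:proof}
The proof rests on three propositions. The first controls sifting, and the other two give the converse.

\subsection{Achievability}
Consider a call $\Sift(U,Q,d')$ with $d'\in\{1,d\}$, made when each family of $U$ has $O(\log(n))$ used members. Condition on $\bad$, on all earlier labels, and on the statuses of all used individuals. Let $u=|U\cap\bad|$.

For $f\in U\cap\bad$, let $\tau_f$ be the position of the $d$th infected member among its unused members, capped at $J$. The $\tau_f$ are independent, and $f$ takes part only in rounds $j\le\tau_f$. Draw labels for all families in all rounds, whether or not they take part. Two families $f,g\in U\cap\bad$ \emph{meet} in round $j\le\min\{\tau_f,\tau_g\}$ if their labels in that round agree. Every erasure created by the call comes from a meeting. Let $Y$ be the number of pairs that meet in some round.

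\begin{prop}\label{prop:sift}
Suppose that $Q\ge kn^{\delta/2}$. Then:
\begin{enumerate}
\item[(i)] $\EE[\tau_f^{3d}]\le C$. Except with probability $O(n^{-\lambda-1})$, every $f\in U\cap\bad$ has $d$ infected members among its next $J$ and is flagged and, if $d'=d$, no healthy family is flagged.
\item[(ii)] $\EE[Y]\le Cu(u-1)/Q$ and $\EE[Y(Y-1)]\le Cu^4/Q^2$.
\item[(iii)] The probability that some family has meetings in two different rounds is at most $Cu^3/Q^2$.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix~\ref{app:sift}.
\end{proof}

By~\eqref{eq:regime}, both schemes have $Q\ge kn^{\delta/2}$. Parts (i) and (iii) show that Scheme~A, with a budget of $O(T_0+\Gamma)$ tests, errs with probability at most $Ck^3/Q^2+O(n^{-\lambda-1})$. This is at most $\eps$ for large $C_1$.

For Scheme~B, let $\tau_g$ and $Y$ refer to Step~1, and assume the event in (i) for that step. Each group contains an infected family $g$. The group was formed by round $\tau_g$, so it has at most $F\tau_g^2/Q+1$ families. Step~1 used at most one infected member of $g$, and $d\ge2$, so one of the first $\tau_g$ sweeps has a positive result. The cost of Step~2 is therefore at most
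\begin{align*}
\sum_{g\in\bad}\Big(\frac{F\tau_g^2}{Q}+1\Big)(\tau_g+L)
&\le2L\Big(\frac FQ+1\Big)\sum_{g\in\bad}\tau_g^3\\
&\stackrel{\rm(a)}{\le}CLk\Big(\frac FQ+1\Big)\stackrel{\rm(b)}{\le}CQ,
\end{align*}
where (a) fails with probability at most $\exp(-2k/J^6)=o(\eps)$ by Hoeffding's inequality, and (b) uses $Q^2=FkL$ and $L\le F/k$. Thus a budget of $O(T_0+\sqrt{Fk\Lambda})$ suffices. There are at most $3J+L+1$ stages.

By (i), the opened families are exactly $\bad$, except with probability $O(n^{-\lambda-1})$. Step~1 creates at most one erasure per family, and individual tests create none. It remains to exclude meetings in Step~3.

Pause each group after its first sweep with a positive result. A group with $m$ infected families then has at most $m-1\le\binom m2$ infected families with no positive individual test. Hence there are at most $Y$ such families in total. Given everything exposed so far, each of them independently stays negative for $L$ more sweeps with probability at most $\ee^{-\beta L}$. Let $u'$ be the number that do so, with $u'=0$ if the scheme has stopped. Then
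\begin{align*}
&\PP[\text{a meeting in Step 3}]\stackrel{\rm(a)}{\le}\frac CQ\,\EE[u'(u'-1)]\\
&\qquad\le\frac{C\ee^{-2\beta L}}{Q}\,\EE[Y(Y-1)]
\stackrel{\rm(b)}{\le}C\ee^{-2\beta L}\frac{k^4}{Q^3}\\
&\qquad\stackrel{\rm(c)}{\le}C\eps\,\ee^{\Lambda-2\beta L}\stackrel{\rm(d)}{\le}\frac\eps2,
\end{align*}
where (a) and (b) apply part (ii) to Steps~3 and~1, respectively; (c) uses $Q\ge\sqrt{Fk}$ and~\eqref{eq:GL}; and (d) holds for large $C_2$, because $\Lambda\ge1$. This proves the upper bound.

\subsection{Converse}\label{sec:converse}
Fix a single-use scheme with $T$ tests and error probability at most $\eps$. We first put it in a normal form.

By averaging, we may assume that it is deterministic. Pad it with empty pools so that it performs exactly $T$ tests, also on outcome sequences that cannot occur in the model. Add to its last stage a final pool, exempt from the size limit, that contains all unused individuals. The $N=T+1$ pools now partition the population. Given the statuses of all used individuals, the unused members of a family are exchangeable. We may therefore rename members as they are used, and assume that every family is used in order of increasing index.

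Let $\PP_s$ be the uniform law on configurations with $s$ infected families, each having $k_m$ infected members. We will also run the scheme under $\PP_s$ for $s<k$, without assuming that it is correct there.

A configuration with $k$ infected families is \emph{ambiguous} if another such configuration produces the same outcomes. At most one configuration per outcome sequence is decoded correctly, so
\begin{equation}\label{eq:amb}
\PP_k[\text{ambiguous}]\le2\eps.
\end{equation}
Call an individual \emph{masked} if its pool contains an infected member of another family. This is the analogue of the disguised items in~\cite{aldridge,gebhard}. A configuration is ambiguous if some family has a healthy member and an infected member that
\begin{enumerate}
\item[(A1)] are both masked, or
\item[(A2)] lie in the same pool.
\end{enumerate}
In either case, exchanging their statuses changes no outcome, and hence no later pool.

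For $r\in\{1,2\}$, let $\mathcal C_r$ be the set of families whose first $r$ members are all infected. A pool is \emph{hit} if it contains one of the first $r$ members of a family in $\mathcal C_r$. A family is an \emph{$r$-candidate} if its first $r$ members all lie in hit pools. The next proposition says that no adaptive strategy can keep the candidates few.

\begin{prop}\label{prop:list}
There is a constant $c_0>0$ such that, for $N\ge k$, $r\in\{1,2\}$ and $s\in\{k-2,k-1\}$, the number of $r$-candidates is at least $c_0F(k/N)^r$ with $\PP_s$-probability at least $1/2$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:list}.
\end{proof}

We next formalize the act of infecting one or two more families at a place where the scheme has not yet looked. Fix $\ell\in\{1,2\}$ and put $\kappa=k/F$. A \emph{trap} is a set $A$ of $\ell$ individuals from distinct families, with indices between $2$ and $\beta M$. It \emph{springs} if each of them is the lowest-indexed infected member of its family. It is \emph{clean} if its families are healthy. Its weight is
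\[
w(A)=\prod_{(f,i)\in A}\kappa\alpha_i,
\]
where $\alpha_i\ge\beta^i$ is the probability that the first infected member of an infected family has index $i$.

A \emph{rule} lays an ordered list of traps at each test $t$, subject to three conditions:
\begin{itemize}
\item The traps contain no individual from pools $1,\dots,t-1$.
\item The list is determined by the first $t-1$ outcomes, together with the identities and member statuses of the families whose first member is infected.
\item No family appears in two traps during a run.
\end{itemize}

\begin{prop}\label{prop:trap}
Suppose that, with $\PP_{k-\ell}$-probability at least $1/2$, the clean traps laid by a rule have total weight at least $\mu$. Then some trap springs with $\PP_k$-probability at least $\frac18\min\{\mu,\frac1{10}\}$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:trap}.
\end{proof}

In each rule below, a sprung trap implies (A1) or (A2). For $\eps_0<1/160$, Proposition~\ref{prop:trap} and~\eqref{eq:amb} then give
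\begin{equation}\label{eq:mu}
\mu\le16\eps.
\end{equation}

\noindent\textbf{Step 1: the term $kM$.} Counting outcome sequences gives $2^T\ge(1-\eps)\binom M{k_m}^k\ge2^{\eta kM-1}$. Hence $T=\Omega(kM)$, and in particular $k\le N\le2T$.

\noindent\textbf{Step 2: the term $F\log(n)/\spar$.} Put $L=\lfloor\frac{\log(k)}{2\log(1/\beta)}\rfloor$, and suppose that $T\spar\le FL/2$. In every run, at least $F/2$ families have at most $L$ members in the first $T$ pools. For each such family $f$, with $a$ used members, lay the trap $\{(f,a+2)\}$ at test $N$. If it springs, members $a+1$ and $a+2$ satisfy (A2). The clean weight is at least $(F/2-k)\kappa\beta^{L+2}\ge c\sqrt k$, contradicting~\eqref{eq:mu}. Hence $T=\Omega(F\log(n)/\spar)$.

\noindent\textbf{Step 3: the term $\min\{\Gamma,\sqrt{Fk}\}$.} Suppose that $N^2\le c_0Fk/2$, so that $c_0F(k/N)^2\ge2k$. At test $t$, lay the trap $\{(f,2)\}$ for each $2$-candidate $f$ whose second member is in pool $t$. This is a rule, since it depends only on the first $t$ pools and on $\mathcal C_2$.

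If the trap springs, then $(f,1)$ is healthy and $(f,2)$ is infected. Both are masked, because $f\notin\mathcal C_2$, so (A1) holds. At most $k$ candidates are infected. By Proposition~\ref{prop:list}, we may thus take
\[
\mu=\frac{c_0}2F\Big(\frac kN\Big)^2\kappa\beta^2=\frac{c_0\beta^2k^3}{2N^2}.
\]
Now~\eqref{eq:mu} gives $N=\Omega(\Gamma)$. In all cases, therefore, $N=\Omega(\min\{\Gamma,\sqrt{Fk}\})$.

\noindent\textbf{Step 4: the factor $\Lambda$.} By Step~3, we may assume that $\Lambda$ exceeds a large constant. Put $L=\lfloor\frac{\Lambda}{4\log(1/\beta)}\rfloor\ge1$, and suppose that $N^2\le c_0FkL/4$.

At test $t$, let $a_f$ be the number of members of $f$ in earlier pools. Call $f$ \emph{free} if $a_f\le L$ and $f$ is not yet in a trap. Call it \emph{suspect} if $(f,1)$ lies in an earlier positive pool. With $\ell=2$, apply the following operations for as long as possible, breaking ties in a fixed order.
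\begin{enumerate}
\item[(R1)] If pool $t$ contains members of two free suspect families $f$ and $g$, lay $\{(f,a_f+1),(g,a_g+1)\}$.
\item[(R2)] If pool $t$ contains two members of a free family $f$, and another family $g$ is free, lay $\{(f,a_f+2),(g,a_g+2)\}$.
\end{enumerate}
If a trap of type (R1) springs, then $(f,1)$ is healthy and masked, while $(f,a_f+1)$ is infected and masked by $g$. This is (A1). If a trap of type (R2) springs, then $f$ satisfies (A2).

Let $S$ be the set of families whose first member lies in a positive pool. By Proposition~\ref{prop:list} with $r=1$, the following holds with $\PP_{k-2}$-probability at least $1/2$:
\begin{equation}\label{eq:S}
|S|\ge\frac{c_0Fk}{N}\ge\max\Big\{\frac{4N}{L},\ c\sqrt{\frac{Fk}{L}}\Big\}.
\end{equation}
Let $S'\subseteq S$ consist of the families that never enter a trap. We claim that $|S'|\le N/L+1$.

If $S'$ is nonempty, choose $g\in S'$ whose member $L+1$ is used last. Consider the individuals $(f,i)$ with $f\in S'\setminus\{g\}$ and $2\le i\le L+1$. At the test that uses $(f,i)$, both $f$ and $g$ are free. Since (R2) was not applied to $f$, that pool contains no other member of $f$. In particular, $(f,1)$ was used earlier, and $f$ is suspect. Since (R1) was not applied to $f$, no two of the individuals under consideration share a pool. Hence $(|S'|-1)L\le N$, as claimed.

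On the event~\eqref{eq:S}, at least $(|S|-|S'|)/2\ge|S|/3$ traps are laid. At most $k=o(|S|)$ of them are not clean. We may therefore take
\begin{align*}
\mu&=c\sqrt{\frac{Fk}L}\,\kappa^2\beta^{2L+4}
=\frac{c\beta^{2L+4}}{\sqrt L}\cdot\frac{k^{5/2}}{F^{3/2}}
\stackrel{\rm(a)}{\ge}\frac{c\,\eps\,\ee^{\Lambda/2}}{\sqrt\Lambda},
\end{align*}
where (a) uses $k^{5/2}F^{-3/2}=\eps(\ee^\Lambda-\ee)$, $\beta^{2L}\ge\ee^{-\Lambda/2}$ and $L\le\Lambda$. For large $\Lambda$, this contradicts~\eqref{eq:mu}. Hence $N=\Omega(\sqrt{Fk\Lambda})$. Steps 1--4 together complete the proof of Theorem~\ref{thm:adaptive}.

\appendices

\section{Proof of Proposition~\ref{prop:sift}}\label{app:sift}
We use throughout that $\sum_{j\le\tau}1/q_j\le\tau^3/Q$, and that the labels are independent of the $\tau_f$.

\subsection{Proof of Proposition~\ref{prop:sift}(i)}
We have $\PP[\tau_f>j]\le\PP[\mathrm{Bin}(j,\beta)<d]$, which decays geometrically in $j$. This gives the moment bound. The statement about infected families follows from~\eqref{eq:chernoff} and a union bound.

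If $d'=d$ and a healthy family is flagged, then in $d$ different rounds $j$ it shares a label with an infected family $g$ that has $\tau_g\ge j$. The probability of this event is at most
\[
\EE\Big[\Big(\sum_{g\in U\cap\bad}\frac{\tau_g^3}Q\Big)^d\Big]
\stackrel{\rm(a)}{\le}C\Big(\frac kQ\Big)^d\stackrel{\rm(b)}{\le}Cn^{-\lambda-2},
\]
where (a) uses H\"older's inequality and the moment bound, and (b) uses $Q\ge kn^{\delta/2}$ and~\eqref{eq:dJ}. A union bound over the families proves (i).

\subsection{Proof of Proposition~\ref{prop:sift}(ii)}
Given all the $\tau$'s, the pair $\{f,g\}$ meets with probability at most $\tau_f^3/Q$. Moreover, the meeting events of two distinct pairs are independent. This is clear for disjoint pairs. For $\{f,g\}$ and $\{f,h\}$, condition on the labels of $f$: the events become independent, and their probabilities do not depend on those labels. Sum over pairs for $\EE[Y]$, and over ordered pairs of distinct pairs for $\EE[Y(Y-1)]$. The bounds follow from $\EE[\tau_f^3\tau_{f'}^3]\le C$, which also holds when $f=f'$.

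\subsection{Proof of Proposition~\ref{prop:sift}(iii)}
Given all the $\tau$'s, the family $f$ has meetings in two different rounds with probability at most
\[
\sum_{i<j\le\tau_f}\frac u{q_i}\cdot\frac u{q_j}\le\frac{u^2\tau_f^6}{Q^2}.
\]
Take expectations and sum over $f\in U\cap\bad$.

\section{Proof of Proposition~\ref{prop:list}}\label{app:list}
Let $u=|\mathcal C_r|$. Each infected family belongs to $\mathcal C_r$ independently with probability at least $\beta^2$. Thus $\beta^2k/2\le u\le k$ with probability $1-o(1)$. Condition on such a value of $u$, and on the identities and member statuses of the $s-u$ infected families outside $\mathcal C_r$. There remain $\binom{F'}uW^u$ equally likely configurations, where
\[
F'=F-s+u\ge F/2,\qquad W=\binom{M-r}{k_m-r}.
\]

List the $r$-candidates in the order in which their $r$th members are used, breaking ties by family number. This list contains $\mathcal C_r$. A configuration with at most $z$ candidates can be described by:
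\begin{enumerate}
\item the set of hit pools, given by their test numbers;
\item the positions of the families of $\mathcal C_r$ in the list;
\item the member statuses of these families, in list order.
\end{enumerate}
The first item is a union of $r$ subsets of $[N]$, each of size at most $u\le N$, so it has at most $(\ee N/u)^{ru}$ values. The other two have at most $(\ee z/u)^u$ and $W^u$ values, respectively.

The description determines the configuration. To see this, suppose that the first $t-1$ outcomes have been reconstructed, so that the first $t$ pools are known. Item~1 identifies the candidates whose $r$th member lies in these pools. Items~2 and~3 tell which of them are in $\mathcal C_r$, and give their statuses. Pool $t$ is positive exactly when one of the following holds:
\begin{itemize}
\item it is hit;
\item it contains an infected member of a family outside $\mathcal C_r$;
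\item it contains an infected member, of index greater than $r$, of a family in $\mathcal C_r$.
\end{itemize}
In the last case, the $r$th member of that family lies in one of the first $t$ pools, so the family has already been identified. Outcome $t$ is therefore determined. After test $N$, the whole configuration is known.

Since $\binom{F'}u\ge(F/(2u))^u$, the conditional probability of having at most $z$ candidates is at most
\[
\Big[\Big(\frac{\ee N}u\Big)^r\frac{2\ee z}F\Big]^u.
\]
For $z=c_0F(k/N)^r$ and small $c_0$, this is at most $2^{-u}=o(1)$, which proves the proposition.

\section{Proof of Proposition~\ref{prop:trap}}\label{app:trap}
We may assume that $\mu\le1/10$. Order all traps by test, and within a test by their position in the list.

Fix $s\in\{k,k-\ell\}$, a test $t$, and a trap $A$. Let $y$ be a configuration with $s-\ell$ infected families in which $A$ is clean. Let $x$ be obtained from $y$ by infecting the families of $A$ so that $A$ springs. Every configuration with $s$ infected families in which $A$ springs arises from exactly one such $y$.

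Suppose that $A$ is laid at test $t$ in the run on either $x$ or $y$. Members are used in index order, so $x$ and $y$ agree on the first $t-1$ pools of that run. By induction, the two runs have the same first $t-1$ outcomes. Since the indices in $A$ are at least $2$, the two configurations also have the same families with an infected first member, with the same statuses. Hence both runs lay the same traps through test $t$. The traps preceding $A$ involve other families, so each is clean, or springs, in $x$ exactly when it does in $y$.

For a fixed $y$, the total $\PP_s$-probability of the corresponding configurations $x$ is
\[
\PP_{s-\ell}[y]\,\frac{\binom F{s-\ell}}{\binom Fs}\prod_{(f,i)\in A}\alpha_i
=(1+o(1))\,w(A)\,\PP_{s-\ell}[y],
\]
where the factor $1+o(1)$ does not depend on $y$, $t$ or $A$. Let $\mathcal E$ be any condition on the traps preceding $A$ and on which of them are clean or spring. Summing over $y$, $t$ and $A$ gives
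\begin{equation}\label{eq:switch}
\EE_s\Big[\sum_{\substack{A\text{ springs}\\ \mathcal E\text{ holds}}}1\Big]
=(1+o(1))\,\EE_{s-\ell}\Big[\sum_{\substack{A\text{ clean}\\ \mathcal E\text{ holds}}}w(A)\Big],
\end{equation}
where both sums run over the traps that are laid.

Call a trap \emph{early} if the clean traps preceding it have total weight less than $\mu$. The clean early traps have total weight at most $\mu+\kappa$. Applying~\eqref{eq:switch} with $s=k-\ell$ gives
\[
\PP_{k-\ell}[\text{an early trap springs}]\le(1+o(1))(\mu+\kappa)\le\tfrac14.
\]
Thus, with $\PP_{k-\ell}$-probability at least $1/4$, the total clean weight is at least $\mu$ and no early trap springs. On this event, the clean traps that are not preceded by a sprung trap have total weight at least $\mu$.

Now apply~\eqref{eq:switch} with $s=k$, taking $\mathcal E$ to be the condition that no preceding trap springs. The left side is the $\PP_k$-probability that some trap springs. The right side is at least $(1+o(1))\mu/4\ge\mu/8$.

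\section{Proof of Theorems~\ref{thm:stages} and~\ref{thm:one}}\label{app:few}
\subsection{Achievability}
In the two-stage scheme, a given infected family is missed with probability at most $n^{-\lambda-2}$, by~\eqref{eq:chernoff}. A given healthy family is opened with probability at most $(Jk/q)^d\le k^{-d/2}\le n^{-\lambda-2}$. The probability that some infected family shares its label with another infected family in each of two splits is at most
\begin{equation}\label{eq:double}
k\binom J2\Big(\frac kq\Big)^2\le\frac\eps8.
\end{equation}
Hence the error probability is at most $\eps$. By~\eqref{eq:split}, a budget of $J\min\{F,2q+F/\spar\}+kM$ suffices. This proves the upper bound in Theorem~\ref{thm:stages}.

The one-stage scheme always opens every infected family. To be opened, a healthy family must share a label with an infected family in at least $k_m/\lceil M/G\rceil\ge\beta G\ge d$ batches. For both choices in~\eqref{eq:Gq}, this has probability at most $(Gk/q)^d\le n^{-\lambda-2}$. With the first choice, some two infected families share a label with probability at most $G\binom k2/q\le\eps/2$. With the second, \eqref{eq:double} holds with $M$ in place of $J$. In both cases the error probability is at most $\eps$, and there are at most $\min\{n,2Mq+n/\spar\}$ tests. This proves the upper bound in Theorem~\ref{thm:one}.

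\subsection{A Second-Moment Bound}
Both converses use the normal form of Section~\ref{sec:converse} and the following routine estimate.

\begin{prop}\label{prop:graph}
Fix $a>0$. Let $\mathcal K$ be a uniform $v$-subset of the $F'$ vertices of a simple graph, where $v\ge10$, and put $p=v/F'$. For a constant $c_a>0$ depending only on $a$, the following hold.
\begin{enumerate}
\item[(i)] Suppose that all degrees are at most $\Delta$, and that $\mathcal P$ is a set of at least $aF'\Delta^2$ two-edge paths. Then some path of $\mathcal P$ has all its vertices in $\mathcal K$ with probability at least $c_a\min\{1,F'\Delta^2p^3\}$.
\item[(ii)] Suppose that the edges have weights in $(0,1]$, with all weighted degrees at most $\Delta$ and total weight at least $aF'\Delta$. Then some edge has both ends in $\mathcal K$ with probability at least $c_a\min\{1,F'\Delta p^2\}$.
\end{enumerate}
\end{prop}
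\begin{proof}
Any $j$ given vertices lie in $\mathcal K$ with probability at most $p^j$, and with probability at least $p^j/2$ if $j\le3$.

For (i), let $X$ count the paths of $\mathcal P$ inside $\mathcal K$, and put $\xi=F'\Delta^2p^3$. There are at most $F'\Delta^2$ paths. For $j\le2$, only $O(\Delta^j)$ paths have exactly $j$ vertices outside a given path. Since $\Delta^2p^2=\xi/v$, we obtain
\[
\EE[X^2]\le C\xi(1+\Delta p+\Delta^2p^2+\xi)\le C\xi(1+\xi).
\]
For (ii), let $X$ be the total weight inside $\mathcal K$, and put $\xi=F'\Delta p^2$. Since $\Delta p=\xi/v$, we obtain
\[
\EE[X^2]\le\xi(1+2\Delta p+\xi)\le C\xi(1+\xi).
\]
In both cases $\EE[X]\ge a\xi/2$, and the claim follows from $\PP[X>0]\ge(\EE[X])^2/\EE[X^2]$.
\end{proof}

\subsection{Converse for Theorem~\ref{thm:stages}}
The term $T_0$ follows from Theorem~\ref{thm:adaptive}. We may assume that $\beta^R\ge k^{-1/8}$, since otherwise $\ee^{-CR}F\le1$ for large $C$. In particular, $R=O(\log(n))$. We may also assume that $N\le F/(32R^2)$, since otherwise there is nothing to prove.

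Let $\mathcal H_t$ record the individuals used before stage $t$ and their statuses. For $t\in[R]$ and $0\le a<R$, let $U_{t,a}$ consist of the families such that:
\begin{itemize}
\item exactly $a$ members are used before stage $t$, and all of them are healthy;
\item members $a+1$ and $a+2$ are used in stage $t$.
\end{itemize}
The set $U_{t,a}$ is determined by $\mathcal H_t$. Since $M>R$, each family has a first stage that uses at least two of its members. Every healthy family therefore lies in some $U_{t,a}$. Choose the lexicographically first $(t,a)$ with $|U_{t,a}|\ge F/(2R^2)$. Write $U=U_{t,a}$, $F'=|U|$ and $v=|U\cap\bad|$.

We claim that $v\ge v_*:=\beta^Rk/(4R^2)$ with probability $1-o(1)$. Consider temporarily the law under which families are infected independently with probability $\kappa$. For fixed $(t,a)$ and given $\mathcal H_t$, the families of $U_{t,a}$ are infected independently, each with probability at least $\kappa\beta^R$. By Chernoff's bound, the probability that $|U_{t,a}|\ge F/(2R^2)$ and $|U_{t,a}\cap\bad|<v_*$ is at most $\ee^{-v_*/4}\le\ee^{-\sqrt k}$. Under this law, $|\bad|=k$ has probability at least $1/(F+1)$, because $k$ is the mode. Conditioning on this event gives $\PP_k$. The claim follows from $R^2(F+1)\ee^{-\sqrt k}=o(1)$.

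Now work under $\PP_k$. Condition on the chosen $(t,a)$, on $\mathcal H_t$, and on all statuses outside $U$, and suppose that $v\ge v_*$. Every family in $U$ has exactly $a$ exposed members, all healthy. Hence $U\cap\bad$ is a uniform $v$-subset of $U$.

Put $b=\lfloor F'/(4N)\rfloor\ge4$. For each $i\in\{a+1,a+2\}$ and each pool, cut the index-$i$ members of families of $U$ in that pool into blocks of size $b$, discarding fewer than $b$. At least $F'/2$ families keep both members. Join two families if they share a block. All degrees are then at most $\Delta=2b$.

Let $\mathcal P$ consist of the paths $g,f,h$ such that $(g,a+1)$ is in the block of $(f,a+1)$, and $(h,a+2)$ is in the block of $(f,a+2)$. Then
\[
|\mathcal P|\ge\frac{F'(b-1)(b-2)}4\ge\frac{F'\Delta^2}{64}.
\]
If some path of $\mathcal P$ consists of infected families, choose one as a function of $\bad$. With probability at least $\beta^4$, the member $(f,a+1)$ is healthy and the other three named members are infected. This gives (A1). Since $\Delta\ge F'/(4N)$, Proposition~\ref{prop:graph}(i) and~\eqref{eq:amb} yield
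\[
\eps\ge c\min\{1,v_*^3/N^2\}.
\]
For small $\eps_0$, it follows that $N\ge c\sqrt{v_*^3/\eps}\ge c\,\ee^{-CR}\Gamma$.

\subsection{Converse for Theorem~\ref{thm:one}}
The $N$ pools are now fixed. Call a family \emph{crowded} if two of its members share a pool, possibly the final one. If at least $F/2$ families are crowded, then (A2) has probability at least $\beta^2/2$, which contradicts~\eqref{eq:amb} for small $\eps_0$. So at least $F/2$ families are uncrowded. Each has at most one member in the final pool, and therefore $T\spar\ge F(M-1)/2$. This gives $T=\Omega(n/\spar)$.

Assume that $N\le n/8$, since otherwise we are done. Put $b=\lfloor n/(4N)\rfloor\ge2$, so that $b\ge n/(8N)$. In each pool, cut the members of uncrowded families into blocks of size $b$, discarding fewer than $b$. At least $n/4$ individuals remain. For $f\ne g$, let $\nu_{fg}\le M$ be the number of blocks containing members of both families. Then
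\[
\sum_{g\ne f}\nu_{fg}\le Mb\quad\text{for all }f,\qquad
\sum_f\sum_{g\ne f}\nu_{fg}\ge\frac{nb}8.
\]

\noindent\textbf{Case I:} The pairs with $\nu_{fg}\ge2$ contribute at least half of the double sum. Give them weights $\nu_{fg}/M$, and apply Proposition~\ref{prop:graph}(ii) with $F'=F$, $\Delta=b$ and $a=1/32$. With probability at least $c\min\{1,Mk^2/N\}$, two infected families $f$ and $g$ share two blocks.

\noindent\textbf{Case II:} The pairs with $\nu_{fg}=1$ contribute at least half. They form a graph with maximum degree at most $\Delta=Mb$ and average degree at least $\Delta/16$. By convexity, it has at least $cF\Delta^2$ two-edge paths. At most $FMb^2=o(F\Delta^2)$ of them have both edges arising from the same block. Apply Proposition~\ref{prop:graph}(i) to the others. With probability at least $c\min\{1,M^4k^3/N^2\}$, two different members of an infected family $f$ share their blocks with members of other infected families.

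In either case, choose one such structure as a function of $\bad$. With probability at least $\beta^4$, the two members of $f$ have opposite statuses and their two block partners are infected, which gives (A1). By~\eqref{eq:amb},
\[
\eps\ge c\min\Big\{1,\ \frac{Mk^2}N,\ \frac{M^4k^3}{N^2}\Big\}.
\]
For small $\eps_0$, this gives $N=\Omega(\min\{Mk^2/\eps,M^2\Gamma\})$ and completes the proof of Theorem~\ref{thm:one}.

\end{document}
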